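\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Sharp Convergence Criterion for the Error Expansion of\\
IDR($s$) Approximations to Matrix Function Bilinear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a fixed number of IDR($s$) steps, the error in approximating $\bu^\top f(A)\bv$ has a formal expansion that depends on a sequence of nodes. Xue, Yue and Gu proved that the expansion is valid when the singularities of $f$ are sufficiently far away. We replace their hypothesis by an exact criterion. Let the nodes range over a compact convex set $S$ containing the spectrum of $A$, and let $f$ be analytic near the convex hull of $S$ and the Ritz values. Then the expansion converges uniformly over all node sequences if and only if explicitly weighted Taylor coefficients of $f$ tend to zero uniformly on the extreme points of $S$. If $S$ is a polygon, the same condition is necessary and sufficient for convergence along every individual node sequence. Moreover, for $0<\kappa\le1$ and real $\alpha$, the largest remainder after $q$ terms is $O(\kappa^qq^\alpha)$ if and only if the weighted coefficients obey the same bound. For any such $S$, we determine exactly when the expansion holds for all node sequences if $f$ is the principal square root, logarithm or another real power. The main tool is a weighted inequality for complex divided differences whose constant is independent of the number of nodes.
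\end{abstract}

\noindent\textbf{Key words.} Matrix function bilinear form; IDR($s$) method; error expansion; divided differences; Newton series.

\section{Introduction}
We study the error of Krylov subspace approximations to
\begin{equation}\label{eq:form}
\bu^\top f(A)\bv ,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ need not be symmetric, $\bu,\bv\in\mathbb{R}^n$ are nonzero, and $f$ is analytic. Such quantities occur in network analysis, trace estimation and Markov chain models, usually with $n$ too large for $f(A)$ to be formed. The survey \cite{survey} describes the available methods and their stopping criteria.

A common stopping criterion goes back to Saad \cite{Saad}, who expanded the error of the Arnoldi approximation to $e^A\bv$ in a series and used its first term as an estimate. Jia and Lv \cite{JiaLv} extended the series to Krylov-like decompositions and to arbitrary expansion nodes, assuming that all derivatives of $f$ have a common bound. Jia and Sun \cite{JiaSun} treated bilinear forms. Xue, Yue and Gu \cite{XYG} then approximated \eqref{eq:form} by the Induced Dimension Reduction method IDR($s$), and admitted functions that are not entire. Their nodes lie in a compact convex set $S$ containing the numerical ranges of $A$ and of the projected matrix. Their main result \cite[Theorem 3.1]{XYG} validates the expansion for every node sequence if
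\begin{equation}\label{eq:old}
\max_{t\in S}\frac{|f^{(k)}(t)|}{k!}=O(\rho^{-k})
\quad\text{for some}\quad \rho>C_2:=\|A\|_2+\max_{t\in S}|t| ,
\end{equation}
or under a distance condition that implies \eqref{eq:old}. This is a strong requirement. Since $C_2\ge|t|$, it forces the Taylor series of $f$ at each $t\in S$ to converge in a disc containing the origin. Hence it never holds for $z^{1/2}$, $z^{-1}$ or $\log z$.

The expansion is a Newton series, as follows from the divided-difference form of the Krylov error due to Eiermann and Ernst \cite{EE}. Two classical results are therefore relevant. Interpolation at arbitrary nodes in $S$ converges on a compact set $E$ if $f$ is analytic near all the closed discs with centre $t\in S$ and radius $\max_{z\in E}|z-t|$; see Smirnov and Lebedev \cite[Chapter 1]{SL}, and Calvi \cite{Calvi} for several variables. This result does not cover a function with a singularity on the boundary of that region. The Fatou--Riesz theorem \cite[Chapter VII]{Titchmarsh} does allow boundary singularities, but only for a single repeated node: a power series converges at a regular point of its circle of convergence if its terms tend to zero there.

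We prove a theorem of Fatou--Riesz type for arbitrary nodes. Suppose that $S$ contains the spectrum of $A$ and that $f$ is analytic near the convex hull of $S$ and the Ritz values. The decisive quantities are
\[
k^{\nu_\lambda-1}\,|\lambda-c|^k\,\frac{|f^{(k)}(c)|}{k!},
\]
where $c$ is an extreme point of $S$, $\lambda$ is an eigenvalue that contributes to the error, and $\nu_\lambda$ is at most its Jordan index. Theorem~\ref{thm:main} shows that the expansion converges uniformly in the nodes exactly when these quantities tend to zero uniformly. For polygons, uniformity in the nodes is automatic. The theorem also transfers decay rates $\kappa^kk^\alpha$ in both directions without losing a power of $k$. Necessity holds for the given $f$, $A$, $\bu$ and $\bv$, and not merely for a worst case. To our knowledge these equivalences are new, as is the inequality behind them (Lemma~\ref{lem:key}).

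Section~\ref{sec:idr} recalls the IDR($s$) decomposition. Section~\ref{sec:err} contains the main theorem and its consequences, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} concludes. The estimates for divided differences are proved in Appendix~\ref{app}.

\section{The IDR($s$) method}\label{sec:idr}
The method of Sonneveld and van Gijzen \cite{SvG} generates vectors in the nested spaces
$\mathcal{G}_{j+1}=(A-\mu_{j+1}I)(\mathcal{G}_j\cap P^\perp)$, where $\mathcal{G}_0=\mathbb{R}^n$, $P\in\mathbb{R}^{n\times s}$, and the $\mu_j$ are shifts. In the version of Astudillo and van Gijzen \cite{AvG}, it starts with $s$ Arnoldi steps from $\bv_1=\bv/\beta$, $\beta=\|\bv\|_2$. After $m$ steps it gives
\begin{equation}\label{eq:hess}
AV_m=V_mH_m+h_{m+1,m}\bv_{m+1}\be_m^\top ,\qquad V_m=[\bv_1,\dots,\bv_m],
\end{equation}
with $H_m=(h_{ij})$ upper Hessenberg. We fix $m$ and assume that there is no breakdown, so that $h_{i+1,i}\neq0$ for $i\le m$. Nothing else about the process is used. The results therefore also apply to the Arnoldi and bi-Lanczos processes.

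The approximation of \cite{XYG} and its error are
\[
F_m=\beta\,\bu^\top V_mf(H_m)\be_1,\qquad E_m(f)=\bu^\top f(A)\bv-F_m .
\]
Let $\theta=(\theta_1,\dots,\theta_m)$ list the Ritz values, that is, the eigenvalues of $H_m$ with multiplicity, and put $\chi(z)=\prod_i(z-\theta_i)$. Square brackets denote divided differences, with repeated nodes allowed. The following facts are known \cite{Saad,EE}, and we include the short proof.

\begin{lemma}\label{lem:interp}
The vector $\chi(A)\bv$ is a nonzero scalar times $\bv_{m+1}$. If $g$ is analytic near $\sigma(A)\cup\sigma(H_m)$, then
\[
\beta h_{m+1,m}\,\big(\be_m^\top g(H_m)\be_1\big)\,\bv_{m+1}=g[\theta]\,\chi(A)\bv,
\qquad
g(A)\bv-\beta V_mg(H_m)\be_1=\tilde g(A)\chi(A)\bv,
\]
where $\tilde g(z)=g[\theta,z]$.
\end{lemma}

\begin{proof}
Put $\hat h=h_{21}\cdots h_{m,m-1}$. The entry $\be_m^\top H_m^k\be_1$ is $0$ for $k<m-1$ and $\hat h$ for $k=m-1$. By induction, \eqref{eq:hess} gives $A^k\bv_1=V_mH_m^k\be_1$ for $k<m$, and then $A^m\bv_1=V_mH_m^m\be_1+\hat hh_{m+1,m}\bv_{m+1}$. Since $\chi(H_m)=0$, we get $\chi(A)\bv=\beta\hat hh_{m+1,m}\bv_{m+1}$.

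Let $\Pi$ be the Hermite interpolant of $g$ at $\theta$. Then $g(H_m)=\Pi(H_m)$, and the coefficient of $z^{m-1}$ in $\Pi$ is $g[\theta]$. Hence $\be_m^\top g(H_m)\be_1=\hat h\,g[\theta]$ and $\beta V_mg(H_m)\be_1=\Pi(A)\bv$. Finally, $g-\Pi=\tilde g\chi$.
\end{proof}

\section{Error analysis of the IDR($s$) approximation}\label{sec:err}
This section characterizes the convergence of the error expansion and then derives explicit tests from the characterization. We write $g^{[k]}=g^{(k)}/k!$, and $K_\delta=\{z:\dist(z,K)\le\delta\}$ for a set $K$. The standing assumption is the following.
\begin{itemize}
\item[(A)] The decomposition \eqref{eq:hess} holds without breakdown, $S\subset\mathbb{C}$ is nonempty, compact and convex, and $f$ is analytic near a compact convex set $K\supset S\cup\sigma(A)\cup\sigma(H_m)$.
\end{itemize}
The setting of \cite{XYG} is the case in which $K=S$ contains the numerical ranges $\mathcal{F}(A)$ and $\mathcal{F}(H_m)$.

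\subsection{Convergence of the expansion of $E_m(f)$}
For any sequence of nodes $t_0,t_1,\dots$ in $S$, put
\[
p_j(z)=\prod_{i<j}(z-t_i),\qquad \phi_j(z)=f[t_0,\dots,t_{j-1},z].
\]
The expansion in question is
\begin{equation}\label{eq:exp}
E_m(f)=\sum_{j=1}^\infty a_j,\qquad
a_j=\beta h_{m+1,m}\,\be_m^\top\phi_j(H_m)\be_1\;\bu^\top p_{j-1}(A)\bv_{m+1}.
\end{equation}
Its remainder, and the largest remainder over all choices of nodes, are
\[
R_q=E_m(f)-\sum_{j=1}^qa_j,\qquad \cR_q=\max_{t_0,\dots,t_{q-1}\in S}|R_q| .
\]

Let $\Lambda\subset\sigma(A)$ be the set of poles of $z\mapsto\bu^\top(zI-A)^{-1}\bv_{m+1}$, and let $\nu_\lambda$ be the order of the pole $\lambda$. Thus $\nu_\lambda$ is at most the Jordan index of $\lambda$, and $\nu_\lambda=1$ if $A$ is diagonalizable. If $\Lambda$ is empty, then $E_m(f)$ and all $a_j$ vanish, so we exclude this case. With $\ext S$ the set of extreme points of $S$, define
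\begin{equation}\label{eq:tau}
\tau_k=\sup_{c\in\ext S}\ \max_{\lambda\in\Lambda}\ k^{\nu_\lambda-1}\,|\lambda-c|^k\,|f^{[k]}(c)|,\qquad k\ge1 .
\end{equation}
A \emph{polygon} means the convex hull of a finite set, so segments are included.

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and $\Lambda\subset S$.
\begin{enumerate}
\item[\rm(i)] The expansion \eqref{eq:exp} holds uniformly over all node sequences in $S$, that is, $\cR_q\to0$, if and only if $\tau_k\to0$.
\item[\rm(ii)] If $S$ is a polygon, then \eqref{eq:exp} holds for every node sequence in $S$ if and only if $\tau_k\to0$. When this condition fails, there is a node sequence for which $a_j\not\to0$.
\item[\rm(iii)] Let $\omega_k=\kappa^kk^\alpha$ with $0<\kappa\le1$ and $\alpha\in\mathbb{R}$. Then
\[
\tau_k=O(\omega_k)\iff\cR_q=O(\omega_q)\iff a_j=O(\omega_j)\text{ for each node sequence in }S,
\]
where the last constant may depend on the sequence. Moreover, $\tau_k=o(\omega_k)$ if and only if $\cR_q=o(\omega_q)$.
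\end{enumerate}
The implications that lead from a bound on $\tau_k$ to convergence, or to a bound on $\cR_q$, do not require $\Lambda\subset S$.
\end{theorem}

\begin{proof}
\emph{Step 1: the terms and the remainder.}
For $g$ analytic near $K$, put $\cL(g)=\bu^\top g(A)\chi(A)\bv$. By Lemma~\ref{lem:interp} and the residue theorem,
\begin{equation}\label{eq:L}
\cL(g)=\sum_{\lambda\in\Lambda}\ \sum_{i<\nu_\lambda}b_{\lambda,i}\,g^{[i]}(\lambda),\qquad b_{\lambda,\nu_\lambda-1}\ne0,
\end{equation}
with coefficients independent of $g$. The same lemma gives $E_m(f)=\cL(f[\theta,\cdot\,])$ and the first of the formulas
\begin{equation}\label{eq:terms}
a_j=f[\theta,t_0,\dots,t_{j-1}]\,\cL(p_{j-1}),\qquad
R_q=\cL\big(p_q\,f[\theta,t_0,\dots,t_{q-1},\cdot\,]\big).
\end{equation}
The second follows by applying $\cL$ to Newton's interpolation formula for $f[\theta,\cdot\,]$.

\emph{Step 2: upper bounds.}
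Suppose that $\tau_k=O(\omega_k)$, and let $q$ be large. By \eqref{eq:L}, \eqref{eq:terms} and the Leibniz rule,
\begin{equation}\label{eq:leib}
R_q=\sum_{\lambda\in\Lambda}\sum_{i<\nu_\lambda}b_{\lambda,i}
\sum_{\substack{I\subset\{0,\dots,q-1\}\\ |I|\le i}}
f[\theta,t_0,\dots,t_{q-1},\underbrace{\lambda,\dots,\lambda}_{i-|I|+1}]\prod_{j\notin I}(\lambda-t_j).
\end{equation}
We estimate each innermost summand by Proposition~\ref{prop:scalar}, with $\alpha-\nu_\lambda+1$ in place of $\alpha$. The weighted nodes there are the $t_j$ with $j\notin I$. The other $d=m+i+1$ nodes lie in $K$. The hypothesis of the proposition holds with $\varepsilon_0=\max_S|f|$ and $\varepsilon_k=C\tau_k/\omega_k$ for $k\ge1$.

Each summand is therefore $O(\omega_qq^{1-\nu_\lambda})$, uniformly in the nodes and in $I$. For each $\lambda$ there are $O(q^{\nu_\lambda-1})$ summands, so $\cR_q=O(\omega_q)$. If $\tau_k=o(\omega_k)$, then $\varepsilon_k\to0$, and the same argument gives $\cR_q=o(\omega_q)$. This step does not use $\Lambda\subset S$.

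\emph{Step 3: isolating one eigenvalue.}
Fix $\lambda\in\Lambda$ and write $\nu=\nu_\lambda$. Call a finite list $y=(y_1,\dots,y_e)$ in $S\setminus\{\lambda\}$ \emph{isolating} if it contains every $\lambda'\in\Lambda\setminus\{\lambda\}$ at least $\nu_{\lambda'}$ times. Such lists exist because $\Lambda\subset S$. Given one, let $a_j(c)$ be the terms belonging to the node sequence $y_1,\dots,y_e,c,c,\dots$. We claim that there are $C$ and $k_0$ with
\begin{equation}\label{eq:lower}
k^{\nu-1}|\lambda-c|^k|f^{[k]}(c)|\le C\sum_{j=k-m+1}^{k+e+1}|a_j(c)|
\qquad(c\in S,\ k\ge k_0).
\end{equation}

Put $Y(z)=\prod_i(z-y_i)$ and $g=f[\theta,y,\cdot\,]$. The factor $Y$ removes all other eigenvalues from \eqref{eq:L}. Hence, uniformly for $c\in S$ as $l\to\infty$,
\[
\cL\big(Y(z)(z-c)^l\big)=\binom{l}{\nu-1}(\lambda-c)^{l-\nu+1}\big(b_{\lambda,\nu-1}Y(\lambda)+O(1/l)\big).
\]
Here $b_{\lambda,\nu-1}Y(\lambda)\neq0$, and $|\lambda-c|$ is bounded. By \eqref{eq:terms}, multiplying the left side by $g^{[l]}(c)$ gives $a_{e+l+1}(c)$. Thus, for large $l$,
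\begin{equation}\label{eq:lowerg}
l^{\nu-1}|\lambda-c|^l|g^{[l]}(c)|\le C|a_{e+l+1}(c)| .
\end{equation}
Now $f-\chi Yg$ is a polynomial of degree less than $m+e$. Consequently $|f^{[k]}(c)|\le C\sum_{l=k-m-e}^k|g^{[l]}(c)|$ for $k\ge m+e$ and $c\in S$. Together with \eqref{eq:lowerg}, this proves \eqref{eq:lower}.

\emph{Step 4: necessity.}
We have $|a_j|\le\cR_{j-1}+\cR_j$, and $\omega_{k+i}/\omega_k$ is bounded for each fixed integer $i$. So \eqref{eq:lower} shows that $\cR_q=O(\omega_q)$ implies $\tau_k=O(\omega_k)$, and likewise with $o$. The case $\omega_k=1$ proves (i).

If $S$ is a polygon and $\tau_k\not\to0$, then the left side of \eqref{eq:lower} fails to tend to zero for some $\lambda$ and some vertex $c$. Hence $a_j(c)\not\to0$. With (i), this proves (ii).

It remains to deduce $\tau_k=O(\omega_k)$ from the assumption that $a_j=O(\omega_j)$ for each sequence. If $S$ is a point, then $\Lambda=S$ and $\tau_k=0$. Otherwise $S$ has no isolated points. The closed sets
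\[
\{(t_i)\in S^{\mathbb{N}}:\ |a_j|\le l\,\omega_j\text{ for all }j\ge1\},\qquad l=1,2,\dots,
\]
cover the compact space $S^{\mathbb{N}}$. By Baire's theorem, one of them contains a set $U_1\times\dots\times U_{e'}\times S\times S\times\cdots$ with each $U_i$ nonempty and open in $S$. Given $\lambda\in\Lambda$, choose $y_i\in U_i\setminus\{\lambda\}$ for $i\le e'$ and extend these points to an isolating list. Then $|a_j(c)|\le l\omega_j$ for all $c\in S$ and all $j$, and \eqref{eq:lower} gives the required bound.
\end{proof}

\begin{remark}\label{rem:old}
Put $d_*=\max\{|\lambda-t|:\lambda\in\Lambda,\ t\in S\}$, so that $d_*\le C_2$. If $\max_S|f^{[k]}|=O(\rho^{-k})$ for some $\rho>d_*$, then $\tau_k\to0$. Theorem~\ref{thm:main} therefore contains \cite[Theorem 3.1]{XYG}. It also needs no assumption on $\mathcal{F}(H_m)$, which can be large when the IDR($s$) basis is ill-conditioned.
\end{remark}

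\begin{remark}\label{rem:gap}
Let $\Lambda\subset S$, where $S$ is not a polygon. Convergence for every individual node sequence follows from $\tau_k\to0$, and by (iii) it implies $\tau_k=O(1)$. If $\tau_k$ is bounded but does not tend to zero, uniform convergence fails, and the theorem does not decide whether every individual series converges. Corollary~\ref{cor:power} settles this case for powers and the logarithm.
\end{remark}

\subsection{Explicit convergence tests and a dimension-free bound}
Let $g$ be analytic near $K$, and let $r_g(t)\in(0,\infty]$ be the radius of convergence of its Taylor series at $t\in K$. These series define a single analytic function on
\begin{equation}\label{eq:Omega}
\Omega_g=\bigcup_{t\in K}\{z:|z-t|<r_g(t)\}.
\end{equation}
Indeed, if two of the discs meet, their intersection is convex and contains a point of the segment joining their centres. That segment lies in $K$, so both series agree with $g$ near this point.

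\begin{corollary}\label{cor:rate}
Assume {\rm(A)} and $\Lambda\subset S$, and put
\[
\kappa_*=\sup_{t\in S}\ \max_{\lambda\in\Lambda}\frac{|\lambda-t|}{r_f(t)} .
\]
If $\kappa_*<1$, then $\limsup_q\cR_q^{1/q}=\kappa_*$. If $\kappa_*>1$, the terms of \eqref{eq:exp} are unbounded for some node sequence in $S$.
\end{corollary}

\begin{proof}
By \eqref{eq:lower} and the Cauchy--Hadamard formula, $\limsup_j|a_j(c)|^{1/j}\ge|\lambda-c|/r_f(c)$. This gives the divergence statement and the lower bound. For the upper bound, let $\kappa_*<\kappa<1$. The closed discs with centre $t\in S$ and radius $\max_\lambda|\lambda-t|/\kappa$ fill a compact subset of $\Omega_f$. Cauchy's estimate gives $\tau_k=O(\kappa^kk^{n-1})$, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

The upper bound in this corollary also follows from the classical contour argument in \cite{SL}. Theorem~\ref{thm:main} goes further by treating $\kappa_*=1$ and by identifying the algebraic factor in the rate. Both features appear in the next result.

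\begin{corollary}\label{cor:power}
Let $f(z)=z^\gamma$ with $\gamma\in\mathbb{R}\setminus\{0,1,2,\dots\}$, or let $f(z)=\log z$ and put $\gamma=0$. Use principal branches, and assume {\rm(A)} with $K\cap(-\infty,0]=\emptyset$. Suppose that $\Lambda\subset S$ and that $S$ is not a point. Put $\kappa_\lambda=\max_{t\in S}|1-\lambda/t|$. Then \eqref{eq:exp} holds for every node sequence in $S$ if and only if each $\lambda\in\Lambda$ satisfies
\begin{equation}\label{eq:power}
\kappa_\lambda<1,\qquad\text{or}\qquad \kappa_\lambda=1\ \text{ and }\ \nu_\lambda<\gamma+2 .
\end{equation}
In that case $\cR_q=O\big(\max_\lambda\kappa_\lambda^q\,q^{\nu_\lambda-\gamma-2}\big)$, and $O$ cannot be replaced by $o$.
\end{corollary}

\begin{proof}
For $k\ge1$, $|f^{[k]}(t)|$ equals $|\binom{\gamma}{k}|\,|t|^{\gamma-k}$ for the power and $|t|^{-k}/k$ for the logarithm. In both cases it is bounded above and below by positive multiples of $k^{-\gamma-1}|t|^{-k}$, uniformly on $S$. Hence $\tau_k\le C\max_\lambda\kappa_\lambda^kk^{\nu_\lambda-\gamma-2}$. For large $k$ this maximum is attained at one fixed $\lambda$, so Theorem~\ref{thm:main} gives sufficiency and the rate. For necessity and sharpness, apply \eqref{eq:lower} at a point $c\in S$ with $|1-\lambda/c|=\kappa_\lambda$.
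\end{proof}

\begin{remark}\label{rem:nodes}
The sufficiency of \eqref{eq:power} does not need $\Lambda\subset S$, and this gives a rule for choosing nodes. Suppose that all eigenvalues of $A$ and $H_m$ have positive real part. For these functions, \eqref{eq:exp} then converges geometrically for every bounded real node sequence with
\[
\inf_jt_j>\max_{\lambda\in\sigma(A)}\frac{|\lambda|^2}{2\operatorname{Re}\lambda}.
\]
To see this, take $S=[\inf_jt_j,\sup_jt_j]$ and note that $|t-\lambda|<t$ on $S$.
\end{remark}

The constants in \cite{JiaLv,XYG} come from a Schur decomposition and depend on $n$ and on the departure of $A$ from normality. This dependence disappears if the eigenvalues in our test are replaced by the numerical range.

\begin{corollary}\label{cor:fov}
Assume {\rm(A)} and $\mathcal{F}(A)\subset K$, and let $f$ be analytic near $K_{3\delta}$, where $\delta>0$. Suppose that, for some $0<\kappa\le1$ and $\alpha\in\mathbb{R}$,
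\[
|z-c|^k|f^{[k]}(c)|\le M_0\,\kappa^k(k+1)^\alpha\qquad(z\in\mathcal{F}(A),\ c\in\ext S,\ k\ge0).
\]
Then for all $q\ge1$,
\[
\cR_q\le C\Big(M_0+\max_{K_{3\delta}}|f|\Big)\|\bu\|_2\,\|\chi(A)\bv\|_2\;\kappa^qq^\alpha,
\]
where $C$ depends only on $m$, $\kappa$, $\alpha$, $\delta$ and $\diam K$.
\end{corollary}

\begin{proof}
Crouzeix and Palencia \cite{CP} proved that $\|g(A)\|_2\le(1+\sqrt2)\max_{\mathcal{F}(A)}|g|$ for $g$ analytic near $\mathcal{F}(A)$. Apply this in \eqref{eq:terms} to $g(z)=p_q(z)f[\theta,t_0,\dots,t_{q-1},z]$. Then bound $|g(z)|$ by Proposition~\ref{prop:scalar} with $\lambda=z$ and $d=m+1$.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples are worked out analytically. In each, $K=S$ is an interval containing the spectra of $A$ and $H_m$. The condition on $H_m$ follows from that on $A$ when $A$ is symmetric and $m\le s$.

\medskip\noindent\textbf{Example 1.}
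Let $S=[1,b]$ with $b>1$ and $b\in\Lambda$, and let $f$ be as in Corollary~\ref{cor:power}. The largest $\kappa_\lambda$ is $\kappa_b=b-1$. So the expansion holds for all node sequences if $b<2$, and fails for some if $b>2$. At $b=2$ the outcome depends on the function and on the order $\nu_b$, as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
$f$ & valid for all node sequences & sharp bound on $\cR_q$ if $\nu_b=1$\\
\hline
$z^{1/2}$ & iff $\nu_b\le2$ & $O(q^{-3/2})$\\
$\log z$ & iff $\nu_b=1$ & $O(q^{-1})$\\
$z^{-1/2}$ & iff $\nu_b=1$ & $O(q^{-1/2})$\\
$z^{-1}$ & never & $O(1)$\\
\hline
\end{tabular}
\end{center}
Condition \eqref{eq:old} holds for none of these functions, whatever the value of $b$.

\medskip\noindent\textbf{Example 2.}
Let $A$ be symmetric, $S=[0,1]$ and $1\in\Lambda$. Compare
\[
f(z)=\frac1{1+z},\qquad \tilde f(z)=\frac1{1+z}\exp\frac{z}{1+z}.
\]
Both are analytic exactly on $\mathbb{C}\setminus\{-1\}$, and $\kappa_*=1$. They also have the same modulus on the critical circle $|z|=1$, up to the factor $e^{1/2}$. For both, the vertex $c=1$ contributes an exponentially small amount to $\tau_k$.

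For $f$ we have $|f^{[k]}(0)|=1$, so the expansion diverges for some node sequence. For $\tilde f$, the generating function of the Laguerre polynomials and Fej\'er's formula \cite[(5.1.9) and Theorem 8.22.1]{Szego} give
\[
(-1)^k\tilde f^{[k]}(0)=L_k(1)=\sqrt{e/\pi}\;k^{-1/4}\cos\big(2\sqrt k-\pi/4\big)+O(k^{-3/4}).
\]
Hence its expansion converges for every node sequence, with the sharp bound $\cR_q=O(q^{-1/4})$. The domain of analyticity and the modulus on the critical circle thus do not suffice to decide convergence.

\section{Conclusions}\label{sec:concl}
Under assumption (A), and for a node set containing the contributing eigenvalues, the sequence $\tau_k$ decides whether the IDR($s$) error expansion converges uniformly in the nodes. It also determines which remainder bounds $O(\kappa^qq^\alpha)$ with $\kappa\le1$ hold. For polygonal node sets, and for real powers and the logarithm on any such node set, we have characterized convergence along every individual sequence as well. For other functions on non-polygonal sets, the borderline case of Remark~\ref{rem:gap} remains open. The results concern the truncation order $q$ at fixed $m$ in exact arithmetic. They do not assert that the first term alone bounds the error.

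\appendix
\section{Estimates for the remainder term}\label{app}
A bound on Taylor coefficients gives a bound on the modulus of a function, which can be inserted into Hermite's integral. Even for a single repeated node, this loses a factor of order $q$. To avoid the loss, we spread the integral over circles about several centres and estimate each piece by the sum of the moduli of its Fourier coefficients.

Two ingredients are borrowed. The Carlson--Beurling estimate, applied after removing a linear phase, is standard in the stability theory of difference schemes \cite{BTW}. The use of an Auerbach basis to bound the coordinates of a subspace of $\ell_1$ is familiar from sampling methods for regression \cite{DDHKM}.

\subsection{A weighted inequality for divided differences}

\begin{lemma}\label{lem:key}
Let $K$ be compact and convex, let $\delta,\rho_*>0$, and let $G$ be analytic near $K_{2\delta}$. Take finitely many centres $c_i\in K$, not necessarily distinct, and radii $\rho_i\in[0,\rho_*]$. For $j=1,\dots,q$, suppose that $x_j\in K$ and $r_j>0$ satisfy
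\begin{equation}\label{eq:comb}
x_j=\sum_i\sigma_{ji}c_i,\qquad r_j^2-|x_j|^2\le\sum_i\sigma_{ji}\big(\rho_i^2-|c_i|^2\big),
\end{equation}
where $\sigma_{ji}\ge0$ and $\sum_i\sigma_{ji}=1$. Then
\begin{equation}\label{eq:key}
r_1\cdots r_q\,\big|G[x_1,\dots,x_q]\big|\le
C\Big(\max_{K_{2\delta}}|G|+\max_i\ \sup_{k\ge0}e^{-k/q}\rho_i^k|G^{[k]}(c_i)|\Big).
\end{equation}
The constant $C$ depends only on $\delta$, $\rho_*$ and $\diam K$. In particular, it is independent of $q$ and of the number of centres.
\end{lemma}

\begin{proof}
All constants below depend only on $\delta$, $\rho_*$ and $\diam K$. We may assume that the bracket in \eqref{eq:key} is at most $1$. Put
\[
\tilde\rho_i=e^{-2/q}\rho_i,\qquad D_i=\{z:|z-c_i|<\tilde\rho_i\},\qquad n_i=\sum_j\sigma_{ji},
\]
and discard the indices with $n_i=0$. The domain $\Omega_G$ in \eqref{eq:Omega} contains $K_{2\delta}$ and every $\overline{D_i}$, and
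\begin{equation}\label{eq:coef}
\tilde\rho_i^{\,k}|G^{[k]}(c_i)|\le1\qquad(k\ge0).
\end{equation}
Define
\[
Q_i(z)=|z-c_i|^2-\tilde\rho_i^{\,2},\qquad X_i=n_iQ_i,\qquad \Phi=\sum_i|X_i|,
\]
and write $X_i^\pm=\max\{\pm X_i,0\}$.

\emph{Step 1: weights.}
There are numbers $w_i>0$ such that
\begin{equation}\label{eq:w}
\sum_iw_i\le4,\qquad |X_i(z)|\le w_i\Phi(z)\quad(z\in\mathbb{C}).
\end{equation}
Indeed, each $X_i$ is a real combination of $1$, $\operatorname{Re}z$, $\operatorname{Im}z$ and $|z|^2$. The vectors $(X_i(z))_i$ therefore span a space of dimension at most $4$. By Auerbach's lemma, this space has a basis $(\mathbf{b}^l)$ with $\|\mathbf{b}^l\|_1=1$ in which every coordinate of a vector is bounded by the $\ell_1$ norm of that vector. Take $w_i=\sum_l|\mathbf{b}^l_i|$. This number is positive because $X_i\not\equiv0$.

\emph{Step 2: a damped kernel.}
Put
\[
B(z)=\prod_{j=1}^q\frac{r_j}{z-x_j},\qquad Z=\{z:\delta/2\le\dist(z,K)\le\rho_*+2\delta\}.
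\]
On $Z$ we have $\delta/2\le|z-x_j|\le\Delta:=\diam K+\rho_*+2\delta$. Condition \eqref{eq:comb} and the bound $\rho_i^2-\tilde\rho_i^{\,2}\le4\rho_*^2/q$ give
\[
|z-x_j|^2-r_j^2\ge\sum_i\sigma_{ji}Q_i(z)-4\rho_*^2/q .
\]
Since $\log x\le(x^2-1)/2$ for $x>0$, it follows that on $Z$
\[
\log|B|\le\sum_j\frac{4\rho_*^2/q-\sum_i\sigma_{ji}Q_i}{2|z-x_j|^2}
\le\frac{8\rho_*^2}{\delta^2}+\frac2{\delta^2}\sum_iX_i^--\frac1{2\Delta^2}\sum_iX_i^+ .
\]
Set $a=1/(4\Delta^2)$, $b=2/\delta^2+2a$ and $M=B\exp(-b\sum_iX_i^-)$. Then
\begin{equation}\label{eq:M}
|M|\le Ce^{-2a\Phi}\quad\text{on }Z .
\end{equation}

\emph{Step 3: an area integral.}
Let $\eta(z)=\min\{1,\dist(z,K_\delta)/\delta\}$. The function $\eta M$, taken to be zero on $K_\delta$, is locally Lipschitz. It equals $B$ outside the compact set $K_{2\delta}\cup\bigcup_i\overline{D_i}$. Choose a bounded open set $U$ with smooth boundary that contains this compact set and satisfies $\overline U\subset\Omega_G$. Hermite's formula and Green's theorem give
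\begin{align}
r_1\cdots r_q\,G[x_1,\dots,x_q]
&=\frac1{2\pi\ii}\int_{\partial U}G\eta M\,dz\notag\\
&=\frac1\pi\iint_{K_{2\delta}\setminus K_\delta}GM\,\bar\partial\eta
+\frac b\pi\sum_in_i\iint_{D_i}(z-c_i)\,G\eta M ,\label{eq:area}
\end{align}
where the double integrals are taken with respect to area. We used that $-\bar\partial X_i^-$ equals $n_i(z-c_i)$ in $D_i$ and vanishes almost everywhere outside $D_i$. The first term in \eqref{eq:area} is bounded by a constant, by \eqref{eq:M}.

For the second term, fix $i$ and $0<\varrho<\tilde\rho_i$, and put $\psi(\varphi)=(\eta M)(c_i+\varrho e^{\ii\varphi})$. Let $\|\psi\|_{\mathbb{A}}=\sum_{k\in\mathbb{Z}}|\hat\psi(k)|$, where $\hat\psi(k)$ are the Fourier coefficients. Steps 4 and 5 will show that
\begin{equation}\label{eq:wiener}
\|\psi\|_{\mathbb{A}}\le C\max_{|z-c_i|=\varrho}e^{-a\Phi(z)} .
\end{equation}
Assume this for the moment. Inserting the Taylor series of $G$ at $c_i$ and using \eqref{eq:coef} and \eqref{eq:w}, we get
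\[
\Big|\int_0^{2\pi}e^{\ii\varphi}G(c_i+\varrho e^{\ii\varphi})\psi(\varphi)\,d\varphi\Big|
\le2\pi\|\psi\|_{\mathbb{A}}\le Ce^{-an_i(\tilde\rho_i^2-\varrho^2)/w_i}.
\]
In polar coordinates, the second term in \eqref{eq:area} is therefore bounded by
\[
C\sum_i\int_0^{\tilde\rho_i}n_i\varrho^2e^{-an_i(\tilde\rho_i^2-\varrho^2)/w_i}\,d\varrho
\le C\,\frac{\rho_*}{2a}\sum_iw_i\le\frac{2C\rho_*}{a}.
\]
This proves \eqref{eq:key}. It remains to establish \eqref{eq:wiener}.

\emph{Step 4: localization on a circle.}
Regard all functions as functions of $\varphi$ through $z=c_i+\varrho e^{\ii\varphi}$, and let a prime denote $d/d\varphi$. Each $X_l$ has the form
\[
X_l(\varphi)=\text{const}+W_l\cos(\varphi-\varphi_l),\qquad W_l=2n_l\varrho|c_l-c_i| .
\]
Put $W=\sum_lW_l$ and $\Psi=\sum_l|X_l'|$. Then $|\Phi'|\le\Psi$ almost everywhere, and $\Psi$ is Lipschitz with constant $W$.

The difference $|z-x_j|^2-\sum_l\sigma_{jl}Q_l(z)$ does not depend on $z$. On any arc lying in $Z$ we thus have, almost everywhere,
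\begin{equation}\label{eq:mod}
\big|(\log|M|)'\big|\le(2/\delta^2+b)\,\Psi .
\end{equation}
On such an arc, a continuous argument $\vartheta$ of $M$ satisfies $\vartheta'=-q-\operatorname{Re}\sum_j(x_j-c_i)/(z-x_j)$. Hence
\begin{equation}\label{eq:phase}
|\vartheta''|\le\frac{4\varrho}{\delta^2}\sum_j|x_j-c_i|
\le\frac{4\varrho}{\delta^2}\sum_ln_l|c_l-c_i|=\frac{2W}{\delta^2}.
\end{equation}

Let $L=\lceil C_0\sqrt{1+W}\,\rceil$ with $C_0=\max\{4,8\pi\rho_*/\delta\}$. Take the partition of unity by piecewise linear hat functions $\zeta_J$ on $L$ equally spaced points of $\mathbb{R}/2\pi\mathbb{Z}$. The support $J$ of $\zeta_J$ has length $4\pi/L$, so the corresponding arc has length at most $\delta/2$. If $\zeta_J\psi\not\equiv0$, this arc contains a point outside $K_\delta$ and hence lies in $Z$.

For such a $J$, put $\ell=L+\min_J\Psi$. Since $W/L\le L$, we have $\Psi\le C\ell$ on $J$. By \eqref{eq:phase}, there is an integer $k_J$ with $|\vartheta'-k_J|\le CL$ on $J$. The function $\psi_J=\zeta_J\psi e^{-\ii k_J\varphi}$ is Lipschitz, periodic and supported in $J$. By \eqref{eq:M} and \eqref{eq:mod},
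\[
|\psi_J|\le Ce^{-2a\Phi},\qquad|\psi_J'|\le C\ell e^{-2a\Phi}.
\]
The Cauchy--Schwarz inequality and Parseval's identity now give
\[
\|\psi_J\|_{\mathbb{A}}^2\le\sum_k\frac1{\ell^2+k^2}\;\sum_k(\ell^2+k^2)|\hat\psi_J(k)|^2
\le C\ell\int_Je^{-4a\Phi}\,d\varphi .
\]
On $J$ the function $\Phi$ is Lipschitz with constant $C\ell$, and $J$ has length at least $1/\ell$. Hence $\max_Je^{-2a\Phi}\le C\ell\int_Je^{-2a\Phi}\,d\varphi$, and so
\[
\|\zeta_J\psi\|_{\mathbb{A}}=\|\psi_J\|_{\mathbb{A}}\le C\ell\int_Je^{-2a\Phi}\,d\varphi
\le C\int_J(L+\Psi)e^{-2a\Phi}\,d\varphi .
\]
Almost every point lies in two of the supports. Summing over $J$ yields
\begin{equation}\label{eq:almost}
\|\psi\|_{\mathbb{A}}\le C\Big(\max_\varphi e^{-a\Phi}\Big)\int_0^{2\pi}\big(\sqrt{1+W}+\Psi\big)e^{-a\Phi}\,d\varphi .
\end{equation}

\emph{Step 5: the integral in \eqref{eq:almost} is bounded.}
Each $X_l$ is monotone on two complementary arcs. By \eqref{eq:w},
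\[
\int_0^{2\pi}\Psi e^{-a\Phi}\,d\varphi\le\sum_l\int_0^{2\pi}|X_l'|e^{-a|X_l|/w_l}\,d\varphi
\le\sum_l\frac{4w_l}a\le\frac{16}a .
\]
The other part is clearly bounded if $W\le1$. If $W>1$, use the convexity of the exponential, with weights $W_l/W$ on the indices with $W_l>0$:
\[
\int_0^{2\pi}e^{-a\Phi}\,d\varphi
\le\sum_l\frac{W_l}W\int_0^{2\pi}e^{-aW|X_l|/W_l}\,d\varphi
\le\sup_{x\in\mathbb{R}}\int_0^{2\pi}e^{-aW|x+\cos\varphi|}\,d\varphi\le\frac C{\sqrt W}.
\]
The last inequality holds because $\{\varphi\in[0,2\pi]:|x+\cos\varphi|\le\epsilon\}$ has measure at most $C\sqrt\epsilon$, uniformly in $x$. This proves \eqref{eq:wiener} and the lemma.
\end{proof}

\subsection{The scalar remainder estimate}

\begin{proposition}\label{prop:scalar}
Let $S\subset K$ be nonempty compact convex sets, and let $f$ be analytic near $K_{3\delta}$, where $\delta>0$. Let $\lambda\in K$, $0<\kappa\le1$, $\alpha\in\mathbb{R}$ and $d\ge1$. Suppose that a bounded sequence $(\varepsilon_k)$ satisfies
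\[
|c-\lambda|^k|f^{[k]}(c)|\le\varepsilon_k\,\kappa^k(k+1)^\alpha\qquad(c\in\ext S,\ k\ge0).
\]
Then for all $q\ge1$, $x_1,\dots,x_q\in S$ and $y_1,\dots,y_d\in K$,
\begin{multline}\label{eq:scalar}
\big|f[y_1,\dots,y_d,x_1,\dots,x_q]\big|\prod_{j=1}^q|x_j-\lambda|\\
\le C\kappa^qq^\alpha\Big(\frac1q\max_{K_{3\delta}}|f|+\sup_{k\ge0}\varepsilon_k\min\Big\{1,\frac{k+1}q\Big\}\Big),
\end{multline}
where $C$ depends only on $d$, $\kappa$, $\alpha$, $\delta$ and $\diam K$. In particular, the left side is $O(\kappa^qq^\alpha)$ uniformly in the nodes, and it is uniformly $o(\kappa^qq^\alpha)$ if $\varepsilon_k\to0$.
\end{proposition}

\begin{proof}
Translate so that $\lambda=0$, and put $D=\diam K$. Let $N$ be the least positive integer with $N+\alpha\ge1$, and let $G=(z^Nf)^{(N)}$. Taylor's formula for $z^Nf$ at $0$ gives
\[
f(z)=\frac1{(N-1)!}\int_0^1(1-\xi)^{N-1}G(\xi z)\,d\xi\qquad(z\in K_{3\delta}).
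\]
Write $x$ and $y$ for the two lists of nodes. Taking divided differences, we obtain
\begin{equation}\label{eq:dilate}
f[y,x]=\frac1{(N-1)!}\int_0^1(1-\xi)^{N-1}\xi^{q+d-1}G[\xi y,\xi x]\,d\xi .
\end{equation}

Write each $x_j$ as a finite convex combination $\sum_i\sigma_{ji}c_i$ of extreme points of $S$. Fix $0<\xi<1$. We apply Lemma~\ref{lem:key} to the $q+d$ nodes $\xi y,\xi x$, with the pairs of centre and radius
\[
(0,\delta),\qquad(\xi y_l,\delta),\qquad(c_i,|c_i|/\kappa),
\]
and with $\rho_*=\max\{\delta,D/\kappa\}$. The node $\xi y_l$ is represented by its own pair and receives the radius $\delta$. The node $\xi x_j=(1-\xi)\cdot0+\sum_i\xi\sigma_{ji}c_i$ receives the radius $r_j$ given by
\[
r_j^2=(1-\xi)\delta^2+\xi^2|x_j|^2/\kappa^2 .
\]
Condition \eqref{eq:comb} holds, because $\kappa\le1$ and $|\cdot|^2$ is convex:
\[
r_j^2-|\xi x_j|^2=(1-\xi)\delta^2+\xi^2(\kappa^{-2}-1)|x_j|^2
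\le(1-\xi)\delta^2+\sum_i\xi\sigma_{ji}(\kappa^{-2}-1)|c_i|^2 .
\]
Cauchy's estimate bounds $\max_{K_{2\delta}}|G|$, and also the contribution of the pairs of radius $\delta$, by $C\max_{K_{3\delta}}|f|$. The lemma therefore yields
\[
r_1\cdots r_q\,|G[\xi y,\xi x]|\le C\mathcal{M},\qquad
\mathcal{M}=\max_{K_{3\delta}}|f|+\sup_{c\in\ext S}\ \sup_{k\ge0}e^{-k/(q+d)}\Big(\frac{|c|}\kappa\Big)^k|G^{[k]}(c)| .
\]
Define $b_0>0$ by $2b_0=\delta^2/(\delta^2+D^2/\kappa^2)$. Then
\[
\xi^2|x_j|^2=\kappa^2r_j^2\big(1-(1-\xi)\delta^2/r_j^2\big)\le\kappa^2r_j^2e^{-2b_0(1-\xi)} .
\]
Since $\xi^{q+d-1}\le\xi^q$, formula \eqref{eq:dilate} gives
\begin{equation}\label{eq:gain}
|f[y,x]|\prod_j|x_j|\le C\kappa^q\mathcal{M}\int_0^1(1-\xi)^{N-1}e^{-b_0q(1-\xi)}\,d\xi
\le C\kappa^qq^{-N}\mathcal{M}.
\end{equation}

It remains to bound $\mathcal{M}$. By the Leibniz rule,
\[
G^{[k]}(c)=\frac{(k+N)!}{k!}\sum_{l=k}^{k+N}\binom N{l-k}c^{\,l-k}f^{[l]}(c).
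\]
The hypothesis thus gives $(|c|/\kappa)^k|G^{[k]}(c)|\le C\max_{k\le l\le k+N}\varepsilon_l(l+1)^{N+\alpha}$. For such $l$, put $\varsigma=(l+1)/q$. Since $q+d\le(d+1)q$ and $N+\alpha\ge1$,
\[
e^{-k/(q+d)}(l+1)^{N+\alpha}\le e^{N+1}q^{N+\alpha}\varsigma^{N+\alpha}e^{-\varsigma/(d+1)}
\le Cq^{N+\alpha}\min\{1,\varsigma\}.
\]
Inserting this into \eqref{eq:gain} and using $q^{-N}\le q^{\alpha-1}$ proves \eqref{eq:scalar}. If $\varepsilon_k\to0$, the bracket in \eqref{eq:scalar} tends to zero as $q\to\infty$.
\end{proof}

\end{document}
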